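\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tbo}{\textbf{TBO}}
\newcommand{\tbolr}{\textbf{TBO-LR}}
\newcommand{\score}{\textbf{SCORE}}

\title{Leverage Thresholding for Efficient Byzantine Optimization\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed learning with $n$ clients, up to $b$ of them Byzantine, when the honest losses may differ arbitrarily. The average honest loss cannot be minimized in this setting. Su and Vaidya therefore asked for a minimizer of a \emph{weighted} average of honest losses in which almost every weight is substantial, and they solved this problem for a scalar parameter. For vector parameters, known efficient methods either assume redundancy among the clients or stop at an error that grows with their heterogeneity.

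We give a thresholding algorithm for arbitrary smooth losses on $\R^d$ that needs only $b$ more rounds than gradient descent. With probability $1-\delta$, it finds an $\epsilon$-stationary point of a weighted honest loss in which all but $O(db/\delta)$ honest clients have nearly uniform weight. More generally, giving up $O(rb/\delta)$ clients leaves an error governed by the $(r+1)$-th eigenvalue of the honest gradients' second moment, whatever the dimension. Both bounds are optimal up to constants for constant $\delta$. When the honest losses span a space of dimension $r$, as under label skew with $r$ classes, a second algorithm is deterministic, gives up $O(rb)$ clients, and runs any first order method on one fixed weighted loss.
\end{abstract}

\section{Introduction}
Federated learning trains a model on data held by many clients. Some clients may be faulty or malicious, and a single one can steer averaged gradients anywhere. Defending against them is hardest when the honest clients disagree, because an unusual gradient is then no evidence of a fault.

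Formally, each honest client $i\in H\subseteq[n]$ has a loss $f_i:\R^d\to\R$, and the other clients, at most $b$ in number, send arbitrary messages. \citet{SV1} showed that no algorithm can minimize $\sum_{i\in H}f_i$. They proposed instead to find
\[
\widehat\theta\in\arg\min_\theta\sum_{i\in H}\alpha_if_i(\theta)\quad\text{for some weights $\alpha\ge0$, as many as possible of them bounded away from $0$.}
\]
Such a model is what the honest clients could have trained by themselves, had some of them counted for less. For $d=1$, Su and Vaidya showed that all but $b$ honest clients can receive normalized weight at least $1/n$, and that $b$ is optimal. Their method sorts the derivatives and trims the extremes. \citet{KXS} describe its extension to multi-dimensional functions as largely open.

Efficient methods for $d>1$ are mainly of two kinds. Robust aggregation rules reach an error of order $\kappa\sqrt{b/n}$ if the honest gradients have variance at most $\kappa^2$ \citep{KHJ,NNM}. Redundancy based methods assume that large sets of honest clients have nearly the same minimizer \citep{LGV}. Neither solves the problem above for general losses. One can also train on $\delta n/b$ random clients, who are all honest with probability $1-\delta$, but this discards almost everyone.

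Our approach comes from the outlier robust PCA algorithm of \citet{CJN}. They test each column of a matrix in two ways, by its \emph{leverage} inside the estimated principal subspace and by its \emph{residual} outside it. An outlier that passes both tests is harmless, and adding outliers cannot raise the leverage of an inlier. We apply this idea to the matrix whose columns are the clients' gradients. Here ``harmless'' takes a strong form: \emph{the sum of the Byzantine columns that pass can be rewritten as a small change in the weights of the honest columns.}

\medskip\noindent{\em Technical Challenges}: There are two obstacles that do not arise in PCA.
\begin{itemize}
\item \emph{Honest clients can fail the tests.} We assume no incoherence, so honest clients may have high leverage. Removing them moves the model, which can give other honest clients high leverage. A filter that waits until nobody stands out may remove everybody.
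\item \emph{Valid steps need not add up.} Suppose that every step follows the gradient of some weighted honest loss. The adversary can still change the weights from step to step, so no single objective has to decrease.
\end{itemize}

\noindent{\em Contributions}: \textit{We show that the problem of Su and Vaidya can be solved efficiently in any dimension, with constant probability, while giving up the optimal number of honest clients up to a constant factor.} Our results are as follows.
\begin{enumerate}
\item {\em Arbitrary heterogeneity}: Our \textbf{T}hresholding based \textbf{B}yzantine \textbf{O}ptimization algorithm (\tbo) takes $O(1/\epsilon^2)+b$ rounds. With probability $1-\delta$, it gives up $O(db/\delta)$ honest clients and reaches gradient norm $\epsilon$. For any $r$, it can instead give up $O(rb/\delta)$ clients and reach $\epsilon+O(\sqrt{b\lambda_{r+1}/n})$. Here $\lambda_{r+1}$ is the $(r+1)$-th eigenvalue of the second moment of the honest gradients at the output.
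\item {\em Low rank heterogeneity}: Suppose that the honest gradient maps are within $\zeta$ of an unknown $r$-dimensional space of maps. Our algorithm \tbolr\ is deterministic, gives up $O(rb)$ clients, and reaches gradient norm $\epsilon+O(\sqrt r\,b\zeta/n)$. For strongly convex losses it converges linearly.
\item {\em Lower bound}: For constant $\delta$, the trade-off in the first result is optimal up to constants, even with unlimited rounds and computation.
\end{enumerate}
Table~\ref{tab:comp} compares these results with earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Setting & Clients given up & Gradient norm\\ \hline
\citet{SV1} & $d=1$, convex & $b$ & $0$\\ \hline
\citet{NNM} & variance $\le\kappa^2$ & $0$ & $\epsilon+O(\kappa\sqrt{b/n})$\\ \hline
Random subset & any & $n-\delta n/b$ & $\epsilon$\\ \hline
\tbo, $r=d$ & any & $O(db/\delta)$ & $\epsilon$\\ \hline
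\tbo, any $r$ & any & $O(rb/\delta)$ & $\epsilon+O(\sqrt{b\lambda_{r+1}/n})$\\ \hline
\tbolr & rank $r$, residual $\zeta$ & $O(rb)$ & $\epsilon+O(\sqrt r\,b\zeta/n)$\\ \hline
\end{tabular}
\caption{Guarantees for a weighted honest loss. Rows containing $\delta$ hold with probability $1-\delta$. In the setting of the second row, $\lambda_{r+1}\le\kappa^2/r$.}
\label{tab:comp}
\end{table}

\noindent\textbf{Paper Outline}: Section~\ref{sec:form} defines the problem and Section~\ref{sec:res} states the results. Sections~\ref{sec:arb} and~\ref{sec:lr} describe the two algorithms. Section~\ref{sec:po} derives the main theorems from four lemmas, and Section~\ref{sec:conc} concludes. The appendices contain all remaining proofs.

\subsection{Related Works}
Earlier work bears on our problem in three ways.

a) \emph{Byzantine optimization with heterogeneous clients.} For the uniform honest average, gradient norm $\Theta(\kappa\sqrt{b/n})$ is both achievable and unavoidable \citep{KHJ,NNM}. Our bounds do not contradict this, since they concern a reweighted average. \citet{KXS} prove convergence to a bounded region that contains the honest minimizer. \citet{SV2} study losses that are mixtures of a few input functions, under redundancy conditions. \citet{BOBA} observe that label skew makes the honest gradients nearly low rank, and they fit this subspace by trimming residuals. Their guarantee uses clean server data, a lower bound on singular values, and a global solution of the trimmed problem. It also retains an error proportional to the heterogeneity.

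b) \emph{Convex validity.} When $n>(d+1)b$, one can choose a vector that lies in the convex hull of the honest vectors, whichever they are \citep{MH,VG}. Polynomial time algorithms now find such deep points \citep{Cher,Forster,Tverberg}. They give one valid step at a time, and so meet the second obstacle above. A theorem of \citet{Green} on supermajority voting implies that, for convex losses, some model is weakly Pareto optimal for every set of $n-b$ clients. It is an existence theorem and gives no efficient algorithm. Our lower bound uses the simplex configuration from the literature on vector consensus.

c) \emph{Techniques that we borrow.} Besides \citet{CJN}, we use the following ideas. Optimizing and then filtering the gradients at the stationary point is the outer loop of Sever \citep{Sever}. That algorithm needs bounded gradient covariance and removes more bad points than good ones; ours has neither property. \citet{CLMMPS} showed that reweighting few rows suffices to cap all leverage scores. Lemma~\ref{lem:count} is a version of this for a matrix that changes adaptively and has a residual. The weights in Algorithm~\ref{alg:score} are a truncated form of $\ell_1$ Lewis weights \citep{CP}, and ridge leverage scores are due to \citet{AM}. Cancelling a remainder by weights close to $1$ also appears in \citet{Forster}. Testing a client's history is used by \citet{AAL}, and testing its smoothness by \citet{Kardam}.

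\subsection{Notations}
We write $\norm{v}$ for the Euclidean norm and $\norm{v}_A=\sqrt{v^\top Av}$. For a matrix $G$, $G_i$ is its $i$-th column and $G_S$ is the submatrix of columns in $S$. Its $k$-th largest singular value is $\sigma_k(G)$, which is zero when $k$ exceeds the rank. Logarithms are to base $2$. We assume exact real arithmetic and exact SVD.

\section{Problem Formulation}\label{sec:form}
A trusted server talks to $n$ clients. An unknown set $B$ with $|B|\le b$ is Byzantine, where $1\le b<n/2$, and $H=[n]\setminus B$. In each round the server announces a point $\theta$, and each honest client returns $f_i(\theta)$ and $\nabla f_i(\theta)$. A missing or malformed reply is read as zero.

The set $B$ is fixed before the algorithm starts. Its members know all the losses and the whole history, including the server's past coin tosses but not its future ones. They may collude, and their replies need not be consistent with any function.

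\begin{definition}[Fair weights]
Let $0<\eta\le1/2$. A vector $\alpha\in[0,1+\eta]^H$ is \emph{$(K,\eta)$-fair} if $\alpha_i\ge1-\eta$ for all but at most $K$ honest clients. We write $F_\alpha=\frac1n\sum_{i\in H}\alpha_if_i$.
\end{definition}

The goal is a point at which $\nabla F_\alpha$ is small for some fair $\alpha$, with $K$ as small as possible. After $\alpha$ is normalized to sum to one, at least $|H|-K$ clients have weight at least $1/(3n)$. This is Problem~3 of \citet{SV1}. The guarantee is meaningful only for $K<|H|$. If $K\le|H|/2$, then $\sum_i\alpha_i\ge n/8$, so normalizing increases the gradient by a factor of at most $8$.

We consider two settings. The first places no restriction on how the losses relate to each other.

\begin{assumption}[Smoothness]\label{as:smooth}
Each honest $f_i$ is nonnegative, has an $L$-Lipschitz gradient, and satisfies $f_i(\theta_0)\le\Delta$. The server knows $L$, $\Delta$ and $\theta_0$.
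\end{assumption}

In this setting, $\lambda_k(\theta)$ denotes the $k$-th largest eigenvalue of $\frac1n\sum_{i\in H}\nabla f_i(\theta)\nabla f_i(\theta)^\top$, with $\lambda_k=0$ for $k>d$. The second setting is as follows.

\begin{assumption}[Low rank heterogeneity]\label{as:lr}
There are vectors $a_i\in\R^r$ and a map $\Phi:\Theta\to\R^{d\times r}$ on a set $\Theta\subseteq\R^d$ such that, for all $i\in H$ and $\theta\in\Theta$,
\[
\norm{\nabla f_i(\theta)-\Phi(\theta)a_i}\le\zeta\qquad\text{and}\qquad\norm{\nabla f_i(\theta)}\le\Gamma .
\]
The server knows $r\ge1$, $\zeta$ and $\Gamma$, but not $\Phi$ or the $a_i$.
\end{assumption}

Under label skew with $r$ classes, the population loss of client $i$ is $\sum_ka_{ik}h_k$, where $h_k$ is the loss on class $k$. Then $\zeta=0$, and for empirical losses $\zeta$ measures only the sampling error. Any family of quadratic losses satisfies the assumption on a bounded set, with $r=d(d+3)/2$ and $\zeta=0$.

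\section{Our Results}\label{sec:res}

\subsection{Arbitrary Heterogeneity}
\begin{theorem}[Arbitrary Heterogeneity]\label{thm:arb}
Suppose that Assumption~\ref{as:smooth} holds. Let $r\ge1$ be an integer, $\epsilon>0$, $\delta\in(0,1)$ and $\eta\in(0,1/2]$. Algorithm~\ref{alg:tbo} always stops within $1+b+2L\Delta/\epsilon^2$ rounds. With probability at least $1-\delta$, its output $\widehat\theta$ satisfies
\[
\norm{\nabla F_\alpha(\widehat\theta)}\le\epsilon+\frac32\sqrt{\frac bn\,\lambda_{r+1}(\widehat\theta)}
\]
for some $(K,\eta)$-fair $\alpha$ with $K=16(r+1)b/(\eta\delta)$.
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item For $r=d$ the second term vanishes. There is then no error floor, however much the clients disagree. The number of rounds does not depend on $d$, $r$, $\eta$ or $\delta$.
\item In the first algorithm of \citet{SV1}, each client submits its whole loss, which is convex and differentiable with a nonempty compact set of minimizers. In that model, the inner loop of Algorithm~\ref{alg:tbo} can be replaced by exact minimization of $\sum_{i\in S}f_i$. The same proof then applies with $\epsilon=0$. For $r=d$, the output is an \emph{exact} minimizer of $F_\alpha$ with probability $1-\delta$.
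\item If the honest gradients have variance at most $\kappa^2$, then $\lambda_{r+1}\le\kappa^2/r$, because the mean changes the second moment by a rank one term. For constant $\eta$ and $\delta$, giving up a small constant fraction of the clients allows $r=\Theta(n/b)$. The error is then $\epsilon+O(\kappa b/n)$ in every dimension, compared with $\kappa\sqrt{b/n}$ for the uniform average.
\end{itemize}

\subsection{Low Rank Heterogeneity}
A \emph{$T$-query method} is a deterministic procedure that queries points $\theta_1,\dots,\theta_T\in\Theta$ and receives a vector $\widehat g_t$ after each query. It then returns a point and a probability vector $p\in\R^T$. The vector $p$ says how much the accuracy of each answer matters to the method.

\begin{theorem}[Low Rank Heterogeneity]\label{thm:lr}
Suppose that Assumption~\ref{as:lr} holds. Let $0<\epsilon<\Gamma$ and $\eta\in(0,1/2]$. Algorithm~\ref{alg:lr} runs any given $T$-query method at most $1+(17rb/\eta)\lceil\log(\Gamma/\epsilon)\rceil$ times. There is a single $(16rb/\eta,\eta)$-fair $\alpha$ such that, in the last run,
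\[
\sum_{t=1}^Tp_t\norm{\widehat g_t-\nabla F_\alpha(\theta_t)}^2\le\xi^2,\qquad\text{where }\ \xi=\epsilon+5\sqrt r\,\frac bn\,\zeta .
\]
Suppose in addition that $|H|\ge4rb/\eta$, and that the orthogonal projector onto the column space of the matrix with rows $a_i^\top$, $i\in H$, has all diagonal entries at most $r/|H|$. Then $\alpha$ is $(0,\eta)$-fair.
\end{theorem}

\begin{corollary}\label{cor:gd}
In the setting of Theorem~\ref{thm:lr}, suitable $T$-query methods give outputs $\widehat\theta$ with the following guarantees.
\begin{enumerate}
\item[(a)] If $\Theta=\R^d$ and Assumption~\ref{as:smooth} holds, then $\norm{\nabla F_\alpha(\widehat\theta)}\le3\sqrt{L\Delta/T}+5\xi$.
\item[(b)] Let $\Theta$ be closed and convex with diameter $R$. Let the honest losses be $m$-strongly convex with $L$-Lipschitz gradients, and let $|H|\ge32rb/\eta$. Then the minimizer $\theta_\alpha$ of $F_\alpha$ on $\Theta$ satisfies $\norm{\widehat\theta-\theta_\alpha}\le Re^{-mT/(12L)}+8\xi/m$.
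\end{enumerate}
\end{corollary}
\noindent\textbf{Remarks}:
\begin{itemize}
\item These guarantees hold on every execution and do not involve $d$. When $\zeta=0$ there is no error floor, and the size $\Gamma$ of the gradients enters only through a logarithm.
\item The extra condition in the theorem is the incoherence assumption of \citet{CJN}. It holds if the $a_i$ have rank $r_0$, are $\mu$-incoherent, and $r\ge\mu^2r_0$. In that case no honest client is given up. For nonnegative losses, a minimizer of $F_\alpha$ then minimizes the \emph{uniform} honest average up to a factor $(1+\eta)/(1-\eta)$.
\end{itemize}

\subsection{Lower Bound}
\begin{theorem}[Lower Bound]\label{thm:lb}
Let $q\ge4$, $n\ge qb$ and $d=q$. For every randomized algorithm there is an instance with losses $f_i(\theta)=\frac12\norm{\theta-x_i}^2$, $\norm{x_i}\le1$, on which the following holds with probability at least $1/2$:
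\[
\norm{\nabla F_\alpha(\widehat\theta)}\ge\frac b{48n}\qquad\text{for every $(qb/8,\,1/2)$-fair }\alpha .
\]
This instance has $\lambda_2(\theta)\le b/n$ for all $\theta$. On bounded sets, it satisfies Assumption~\ref{as:lr} both with $(r,\zeta)=(q,0)$ and with $(r,\zeta)=(1,1)$.
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item Vanishing error requires giving up $\Omega(db)$ clients in general, and $\Omega(rb)$ under Assumption~\ref{as:lr}. This matches Theorems~\ref{thm:arb} and~\ref{thm:lr} for constant $\eta$ and constant $\delta<1/2$.
\item The error above is at least $\frac1{48}\sqrt{b\lambda_2/n}$, while $\lambda_{q+1}=0$. So in Theorem~\ref{thm:arb}, neither the factor $\sqrt{b/n}$ nor the index $r=\Theta(K/b)$ can be improved by more than a constant. The term $\sqrt r\,b\zeta/n$ in Theorem~\ref{thm:lr} is optimal up to the factor $\sqrt r$.
\end{itemize}

\section{Byzantine Optimization: Arbitrary Heterogeneity}\label{sec:arb}
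\tbo\ (Algorithm~\ref{alg:tbo}) keeps a set $S$ of active clients and works in stages. Each stage runs gradient descent on the reported losses of $S$ until the reported gradients nearly cancel. A client whose reports contradict smoothness is removed, so the Byzantine clients cannot stall the descent.

At the end of a stage, \score\ (Algorithm~\ref{alg:score}) examines the matrix $G$ of reported gradients. It gives each client a score with two parts, both computed from the top $r+1$ right singular vectors.
\begin{enumerate}
\item The first part is the ordinary leverage score. It plays the role of the residual test. If the Byzantine columns make $\sigma_{r+1}(G)$ much larger than it is for the honest columns, they must carry a constant amount of this leverage.
\item The second part is the leverage score after high leverage rows have been damped. If it is small on the Byzantine columns, their sum within the principal subspace can be shared among the honest columns, with each taking only a small part.
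\end{enumerate}
The scores sum to $O(r)$. Hence either the current model is already a solution, or a client drawn in proportion to the scores is Byzantine with probability $\Omega(\eta/r)$. The server cannot tell which case holds, but the second can occur only $O(rb/\eta)$ times in expectation. It therefore removes one client per stage, runs for $1/\delta$ times that many stages, and returns the model of a random stage.

\begin{algorithm}[ht]
\caption{$\pi=\score(G,r,\tau)$}\label{alg:score}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Nonzero matrix $G\in\R^{d\times S}$, rank $r$, threshold $\tau\in(0,1)$
\STATE $k\leftarrow\min(r+1,\operatorname{rank}G)$
\STATE Let $V\in\R^{S\times k}$ hold the top $k$ right singular vectors of $G$, with rows $v_i^\top$
\STATE $\omega_i\leftarrow1$ for $i\in S$. Throughout, $\ell_i$ denotes $v_i^\top\big(\sum_{l\in S}\omega_lv_lv_l^\top\big)^{-1}v_i$
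\WHILE{some $i$ has $\omega_i^2\ell_i>\tau$}
\STATE $\omega_i\leftarrow\omega_i/2$
\ENDWHILE
\STATE \textbf{Return}: $\pi_i=\norm{v_i}^2+\omega_i\ell_i$ for $i\in S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Thresholding based Byzantine Optimization (\tbo)}\label{alg:tbo}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Rank $r$, accuracy $\epsilon$, failure probability $\delta$, tolerance $\eta$
\STATE $M\leftarrow\lceil16(r+1)b/(\eta\delta)\rceil$, \ $\tau\leftarrow\eta/(4b)$, \ $\theta\leftarrow\theta_0$
\STATE Collect values and gradients $(y_i,g_i)$ at $\theta$, and set $S\leftarrow\{i:0\le y_i\le\Delta\}$
\FOR{$s=1$ to $M$}
\WHILE{$\widehat g=\frac1n\sum_{i\in S}g_i$ has $\norm{\widehat g}>\epsilon$}
\STATE $\theta'\leftarrow\theta-\widehat g/L$. Collect $(y_i',g_i')$ at $\theta'$ for $i\in S$
\STATE $X\leftarrow\{i\in S:\ y_i'<0\ \text{ or }\ y_i'>y_i+\ip{g_i}{\theta'-\theta}+\frac L2\norm{\theta'-\theta}^2\}$
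\STATE \textbf{if} $X=\emptyset$ \textbf{then} $(\theta,y,g)\leftarrow(\theta',y',g')$ \textbf{else} $S\leftarrow S\setminus X$
\ENDWHILE
\STATE $\theta^{(s)}\leftarrow\theta$, \ $G\leftarrow[g_i]_{i\in S}$
\IF{$G\ne0$}
\STATE Draw one $i\in S$ with probability proportional to $\score(G,r,\tau)_i$, and remove it from $S$
\ENDIF
\ENDFOR
\STATE \textbf{Return}: $\theta^{(s)}$ for a uniformly random $s\in[M]$
\end{algorithmic}
\end{algorithm}

\noindent{\em Time Complexity}: A round costs the server $O(nd)$ operations. A stage adds one SVD and $O(n\log(b/\eta))$ halvings, each costing $O(nr^2)$. There are at most $n$ stages whenever the guarantee is meaningful.

\noindent{\em Parameters}: The rank $r$ is a choice of the user and not an assumption on the data. The algorithm needs no bound on the heterogeneity or on the eigenvalues.

\section{Byzantine Optimization: Low Rank Heterogeneity}\label{sec:lr}
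Under Assumption~\ref{as:lr}, the coefficients $a_i$ do not depend on $\theta$. So if we stack all the replies of a client into one long column, its \emph{transcript}, the honest columns are still close to rank $r$. \tbolr\ (Algorithm~\ref{alg:lr}) thresholds these transcripts. If all of them pass, one change of honest weights explains the Byzantine replies in every round at once. This removes the second obstacle from the introduction.

The test is a ridge leverage score, which merges the two tests of \citet{CJN}. Let the matrix of weighted transcripts have singular values $\sigma_k$ and left singular vectors $U_k$. The score of a column $v$ is $\sum_k\ip{U_k}{v}^2/(\sigma_k^2+\nu)$. Up to a factor of two, this is its leverage in the directions with $\sigma_k^2\ge\nu$, plus its squared residual divided by $\nu$.

A client that fails the test is not removed. Its weight is halved, and the method is run again. A client with reduced weight still helps to explain the others, and this is why few honest clients are ever affected.

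\begin{algorithm}[ht]
\caption{Thresholding of transcripts (\tbolr)}\label{alg:lr}
\begin{algorithmic}[1]
\STATE \textbf{Input}: A $T$-query method, parameters $r,\zeta,\Gamma$, accuracy $\epsilon$, tolerance $\eta$
\STATE $\tau\leftarrow\eta/(2b)$, \ $\nu\leftarrow(18r\zeta^2+\epsilon^2)/\tau$, \ $w_i\leftarrow1$ for $i\in[n]$
\REPEAT
\STATE Run the method from the start. At query $\theta_t$, collect gradients $g_{i,t}$, project each onto the ball of radius $\Gamma$, and answer $\widehat g_t=\frac1n\sum_iw_ig_{i,t}$. Let $(\widehat\theta,p)$ be its output
\STATE $u_i\leftarrow(\sqrt{p_1}\,g_{i,1},\dots,\sqrt{p_T}\,g_{i,T})\in\R^{dT}$ and $v_i\leftarrow w_iu_i$ for $i\in[n]$
\STATE $X\leftarrow\{i:\ell_i>\tau\}$, where $\ell_i=v_i^\top\big(\nu I+\sum_lv_lv_l^\top\big)^{-1}v_i$
\STATE $w_i\leftarrow w_i/2$ for $i\in X$
\UNTIL{$X=\emptyset$}
\STATE \textbf{Return}: $\widehat\theta$
\end{algorithmic}
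\end{algorithm}

\noindent{\em Time Complexity}: The scores are the diagonal entries of $Q(Q+\nu I)^{-1}$, where $Q$ is the $n\times n$ Gram matrix of the $v_i$. Each run therefore adds $O(n^2dT+n^3)$ operations to the cost of the method.

\noindent{\em Parameters}: Upper bounds on $r$, $\zeta$ and $\Gamma$ suffice, since Assumption~\ref{as:lr} remains true when they are increased.

\section{Proof Overview}\label{sec:po}
Both theorems rest on the following lemma. It says that a set of columns with small leverage can be absorbed by the others. All four lemmas of this section are proved in Appendix~\ref{app:lem}.

\begin{lemma}[Absorption]\label{lem:abs}
Let $v_i$, $i\in S$, be vectors with weights $\omega_i\in(0,1]$, and let $\nu\ge0$ and $\tau>0$. Suppose that $A=\nu I+\sum_{i\in S}\omega_iv_iv_i^\top$ is invertible, and that $\ell_i=v_i^\top A^{-1}v_i$ satisfies $\omega_i^2\ell_i\le\tau$ for all $i$. Let $J\subseteq S$ satisfy $\sum_{j\in J}\sqrt{\tau\ell_j}\le\rho<1$. Then there is $c\in\R^{S\setminus J}$ with
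\[
\norm{c}_\infty\le\frac\rho{1-\rho},\qquad\norm{c}^2\le\frac{\rho^2}{\tau(1-\rho)},\qquad
\Big\lVert\sum_{j\in J}v_j-\sum_{i\in S\setminus J}c_iv_i\Big\rVert^2\le\frac{\nu\rho^2}{\tau(1-\rho)} .
\]
\end{lemma}

\subsection{Arbitrary Heterogeneity---Theorem~\ref{thm:arb}}
The proof has three steps.
\begin{description}
\item[Step 1:] The Byzantine clients cannot slow down the descent (Lemma~\ref{lem:rounds}).
\item[Step 2:] If their total score is small at the end of a stage, the model of that stage is a solution (Lemma~\ref{lem:score}).
\item[Step 3:] Their total score is large in only a $\delta$ fraction of the stages, in expectation.
\end{description}

\begin{lemma}\label{lem:rounds}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:tbo} uses at most $1+b+2L\Delta/\epsilon^2$ rounds. Honest clients leave $S$ only through the random draws.
\end{lemma}

\begin{lemma}\label{lem:score}
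Let $\tau=\eta/(4b)$. Algorithm~\ref{alg:score} stops after at most $|S|\lceil\log(1/\tau)\rceil$ halvings, and $0<\sum_i\pi_i\le2(r+1)$. If $J\subseteq S$ has $|J|\le b$ and $\sum_{j\in J}\pi_j\le\eta/8$, then there is $c\in[-\eta,\eta]^{S\setminus J}$ with
\[
\Big\lVert\sum_{j\in J}G_j-\sum_{i\in S\setminus J}c_iG_i\Big\rVert\le\frac32\sqrt b\,\sigma_{r+1}(G_{S\setminus J}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Lemma~\ref{lem:rounds} bounds the number of rounds. For each stage, let $S$ and $G$ have the values they take when $\theta^{(s)}$ is recorded. Call the stage \emph{bad} if $G\ne0$ and $\sum_{j\in B\cap S}\pi_j>\eta/8$.

Consider a stage $s$ that is not bad. Let $c$ be given by Lemma~\ref{lem:score} with $J=B\cap S$, or let $c=0$ if $G=0$. Put $\alpha_i=1+c_i$ for $i\in H\cap S$, and $\alpha_i=0$ for the other honest clients. By Lemma~\ref{lem:rounds}, at most $s-1\le M-1\le K$ honest clients lie outside $S$. So $\alpha$ is $(K,\eta)$-fair. The stored honest reports are the true gradients at $\theta^{(s)}$, and therefore
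\[
n\nabla F_\alpha(\theta^{(s)})=\sum_{i\in S}g_i-\Big(\sum_{j\in B\cap S}g_j-\sum_{i\in H\cap S}c_ig_i\Big).
\]
The first sum has norm at most $n\epsilon$, because the inner loop has ended. The bracket has norm at most $\frac32\sqrt b\,\sigma_{r+1}(G_{H\cap S})$. Deleting columns cannot increase singular values, so $\sigma_{r+1}(G_{H\cap S})^2\le n\lambda_{r+1}(\theta^{(s)})$. Hence $\theta^{(s)}$ satisfies the bound in the theorem.

It remains to count the bad stages. Let $Z_s$ indicate that stage $s$ is bad, and let $Y_s$ indicate that its draw removes a Byzantine client. The history before that draw determines $Z_s$. Given this history, the scores sum to at most $2(r+1)$, so
\[
\mathbb E[Y_s\mid\text{history}]\ge\frac{\eta}{16(r+1)}\,Z_s .
\]
A client is removed at most once, so $\sum_sY_s\le b$. Taking expectations gives $\mathbb E\sum_sZ_s\le16(r+1)b/\eta\le\delta M$. The returned stage is uniform and independent of everything else, so it is bad with probability at most $\delta$.
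\end{proof}

\subsection{Low Rank Heterogeneity---Theorem~\ref{thm:lr}}
The transcripts change from run to run, under the adversary's influence. The key point is that the number of honest clients ever affected does not grow with the number of runs.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:lr}, at every moment of Algorithm~\ref{alg:lr} at most $16rb/\eta$ honest clients have $w_i<1$. Under the additional condition of Theorem~\ref{thm:lr}, none does.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Every transcript has $\norm{u_i}\le\Gamma$, so $\ell_i\le\norm{v_i}^2/\nu\le\tau w_i^2\Gamma^2/\epsilon^2$. A weight can thus be halved only while it exceeds $\epsilon/\Gamma$, which happens at most $\lceil\log(\Gamma/\epsilon)\rceil$ times. By Lemma~\ref{lem:count}, at most $16rb/\eta+b\le17rb/\eta$ clients are ever halved. Every run except the last halves some weight. This bounds the number of runs.

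In the last run, $\ell_i\le\tau$ for all $i$. Apply Lemma~\ref{lem:abs} with $S=[n]$, $\omega_i=1$, $J=B$ and $\rho=b\tau=\eta/2\le1/4$. It gives $c\in[-\eta,\eta]^H$ with
\[
\Big\lVert\sum_{j\in B}v_j-\sum_{i\in H}c_iv_i\Big\rVert^2\le\frac43\,\nu\tau b^2=b^2\Big(24r\zeta^2+\frac43\epsilon^2\Big)\le n^2\xi^2,
\]
where the last step uses $b<n/2$. Put $\alpha_i=w_i(1+c_i)$. Lemma~\ref{lem:count} shows that $\alpha$ is fair with the stated parameters. Honest reports are unchanged by the projection, so
\[
\sum_tp_t\norm{\widehat g_t-\nabla F_\alpha(\theta_t)}^2=\frac1{n^2}\Big\lVert\sum_{i\in[n]}w_iu_i-\sum_{i\in H}\alpha_iu_i\Big\rVert^2=\frac1{n^2}\Big\lVert\sum_{j\in B}v_j-\sum_{i\in H}c_iv_i\Big\rVert^2\le\xi^2.\qedhere
\]
\end{proof}

\section{Conclusions and Future Works}\label{sec:conc}
Leverage thresholding turns the influence of Byzantine clients into a reweighting of the honest ones. This gives efficient algorithms for the problem of Su and Vaidya in any dimension. The number of clients given up is optimal up to constants for constant failure probability, and the spectrum of the honest gradients can take the place of the dimension.

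The results have limits. For arbitrary losses, our guarantee is randomized, needs $B$ to be fixed in advance, and pays a factor $1/\delta$ in the number of clients given up. Our deterministic guarantee needs Assumption~\ref{as:lr}. It also loses a factor $\sqrt r$ in the residual term and a factor $O((rb/\eta)\log(\Gamma/\epsilon))$ in the number of rounds. Our constants are not sharp. Finally, we assume exact gradients and a trusted server. Extensions to stochastic gradients and to sparse peer-to-peer networks would be useful in practice.

\appendix
\section{Supplementary Results and Preliminaries}
We use two standard facts about positive definite matrices. First, $vv^\top\preceq(v^\top A^{-1}v)A$, by the Cauchy--Schwarz inequality. Second, $A'\preceq A$ implies $A^{-1}\preceq A'^{-1}$. We also need the usual variational bound on ridge leverage scores.

\begin{lemma}\label{lem:ridge}
Let $\nu>0$ and $A=\nu I+\sum_lv_lv_l^\top$. If $v=\sum_ly_lv_l+z$, then $v^\top A^{-1}v\le\norm{y}^2+\norm{z}^2/\nu$.
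\end{lemma}
\begin{proof}
For every $x$, the Cauchy--Schwarz inequality gives
\[
(v^\top x)^2\le\Big(\norm{y}^2+\frac{\norm{z}^2}\nu\Big)\Big(\sum_l(v_l^\top x)^2+\nu\norm{x}^2\Big)=\Big(\norm{y}^2+\frac{\norm{z}^2}\nu\Big)x^\top Ax .
\]
Take $x=A^{-1}v$.
\end{proof}

The bound holds with $y$ supported on the honest clients, whatever the other columns are. This is the form in which we use the observation of \citet{CJN} that outliers cannot raise the leverage of an inlier.

\section{Proof of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:abs}}
\begin{proof}
For $j\in J$ we have $\omega_j\ell_j=(\omega_j\sqrt{\ell_j})\sqrt{\ell_j}\le\sqrt{\tau\ell_j}$. Since $v_jv_j^\top\preceq\ell_jA$, it follows that
\[
A':=\nu I+\sum_{i\in S\setminus J}\omega_iv_iv_i^\top\succeq(1-\rho)A .
\]
Let $h=\sum_{j\in J}v_j$. The triangle inequality gives $\norm{h}_{A^{-1}}\le\sum_{j\in J}\sqrt{\ell_j}\le\rho/\sqrt\tau$. Define $x=A'^{-1}h$ and $c_i=\omega_iv_i^\top x$ for $i\in S\setminus J$. Then
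\[
|c_i|\le\omega_i\norm{v_i}_{A'^{-1}}\norm{h}_{A'^{-1}}\le\frac{\omega_i\sqrt{\ell_i}}{1-\rho}\cdot\frac\rho{\sqrt\tau}\le\frac\rho{1-\rho},
\]
which is the first claim. Next, $\sum_ic_iv_i=(A'-\nu I)x=h-\nu x$, so the error vector in the third claim is $\nu x$. As $\omega_i\le1$,
\[
\norm{c}^2+\nu\norm{x}^2\le\sum_{i\in S\setminus J}\omega_i(v_i^\top x)^2+\nu\norm{x}^2=x^\top A'x=\norm{h}_{A'^{-1}}^2\le\frac{\rho^2}{\tau(1-\rho)} .
\]
This bounds both $\norm{c}^2$ and $\norm{\nu x}^2=\nu\cdot\nu\norm{x}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounds}}
\begin{proof}
By Assumption~\ref{as:smooth}, honest clients pass the initial test and never belong to $X$. So they leave $S$ only through the draws, and at most $b$ rounds have $X\ne\emptyset$.

Let $\Psi=\frac1n\sum_{i\in S}y_i$. Initially $\Psi\le\Delta$. The stored values of active clients are always nonnegative, so $\Psi\ge0$, and removing a client cannot increase $\Psi$. In a round with $X=\emptyset$, summing the tested inequalities shows that the new value $\Psi'$ satisfies
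\[
\Psi'\le\Psi-\frac{\norm{\widehat g}^2}L+\frac{|S|}n\cdot\frac{\norm{\widehat g}^2}{2L}\le\Psi-\frac{\epsilon^2}{2L}.
\]
There are thus at most $2L\Delta/\epsilon^2$ such rounds in the whole execution. The only other round is the first.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
\emph{The halving loop.} Let $A=\sum_l\omega_lv_lv_l^\top$. It is invertible because $V^\top V=I$ and all $\omega_l>0$. From $A\succeq\omega_iv_iv_i^\top$ we get $\omega_i\ell_i\le1$. So $\omega_i$ is halved only while $\omega_i>\tau$, which happens at most $\lceil\log(1/\tau)\rceil$ times. At the end, $\sum_i\omega_i\ell_i=\operatorname{tr}(A^{-1}A)=k$ and $\sum_i\norm{v_i}^2=k$. Hence $\sum_i\pi_i=2k$, with $1\le k\le r+1$.

At the end we also have $\omega_i^2\ell_i\le\tau$ for all $i$. We claim that
\begin{equation}\label{eq:key}
\sqrt{\tau\ell_i}\le\tau+2\omega_i\ell_i\qquad\text{for all }i\in S.
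\end{equation}
If $\omega_i=1$, then $\ell_i\le\tau$ and the claim is clear. Otherwise, consider the last halving of $\omega_i$. Just before it, $(2\omega_i)^2\ell_i>\tau$, where $\omega_i$ is the final weight. Weights only decrease, so $\ell_i$ only increases, and the inequality still holds at the end. Thus $\sqrt\tau<2\omega_i\sqrt{\ell_i}$. Multiplying by $\sqrt{\ell_i}$ gives \eqref{eq:key}.

\emph{Absorbing the principal part.} By \eqref{eq:key} and the hypothesis on $J$,
\[
\sum_{j\in J}\sqrt{\tau\ell_j}\le b\tau+2\sum_{j\in J}\pi_j\le\frac\eta4+\frac\eta4=\frac\eta2 .
\]
Apply Lemma~\ref{lem:abs} with $\nu=0$ and $\rho=\eta/2\le1/4$. We get $c$ with
\[
\norm{c}_\infty\le\eta,\qquad\norm{c}^2\le\tfrac43\eta b\le b,\qquad\sum_{j\in J}v_j=\sum_{i\in S\setminus J}c_iv_i .
\]
Let $z\in\R^S$ equal $1$ on $J$ and $-c$ on $S\setminus J$. Then $V^\top z=0$ and $\norm{z}^2\le2b$. The vector in the lemma is $Gz$, and $\norm{Gz}\le\sqrt{2b}\,\sigma_{k+1}(G)$.

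\emph{Bounding the residual.} If $k=\operatorname{rank}G$, then $Gz=0$ and we are done. Otherwise $k=r+1$. Let $U$ and $\Sigma$ hold the top $k$ left singular vectors and singular values of $G$, and let $W$ consist of the rows of $V$ in $S\setminus J$. Then $U^\top G_{S\setminus J}=\Sigma W^\top$. Since $\sum_{j\in J}\norm{v_j}^2\le\eta/8\le1/16$,
\[
W^\top W=I-\sum_{j\in J}v_jv_j^\top\succeq\tfrac{15}{16}I .
\]
Therefore
\[
\sigma_k(G_{S\setminus J})\ge\sigma_k(\Sigma W^\top)\ge\sqrt{15/16}\;\sigma_k(G)\ge\sqrt{15/16}\;\sigma_{k+1}(G).
\]
This gives $\norm{Gz}\le\sqrt{32b/15}\;\sigma_{r+1}(G_{S\setminus J})$, and $\sqrt{32/15}<3/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
In any run, the honest transcripts have the form $u_l=\Lambda a_l+\bar e_l$ with $\norm{\bar e_l}\le\zeta$. Here $\Lambda$ stacks the matrices $\sqrt{p_t}\,\Phi(\theta_t)$. Both $\Lambda$ and $\bar e_l$ depend on the run, but $a_l$ does not.

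Fix a moment of the algorithm, with weights $w$. Let $D=\{l\in H:w_l<1\}$, and suppose that $D\ne\emptyset$. Let $P\in\R^{D\times D}$ be the orthogonal projector onto the column space of the matrix with rows $w_la_l^\top$, $l\in D$. Its trace is at most $r$, so some $i\in D$ has $P_{ii}\le r/|D|$. Since $P$ is a symmetric projector that fixes this matrix,
\begin{equation}\label{eq:rep}
w_ia_i=\sum_{l\in D}P_{il}w_la_l,\qquad\sum_{l\in D}P_{il}^2=P_{ii},\qquad\sum_{l\in D}|P_{il}|\le\sqrt{|D|P_{ii}}\le\sqrt r .
\end{equation}

Consider the run that caused the most recent halving of $w_i$. Its weights $w'$ satisfy $w_i'=2w_i$ and $w_l'\ge w_l$ for all $l$. Its vectors are $v_l=w_l'u_l$, and it had $\ell_i>\tau$. Put $y_l=2P_{il}w_l/w_l'$ for $l\in D$, so that $\norm{y}^2\le4P_{ii}\le4r/|D|$. By \eqref{eq:rep}, the terms containing $\Lambda$ cancel in
\[
z:=v_i-\sum_{l\in D}y_lv_l=w_i'\bar e_i-2\sum_{l\in D}P_{il}w_l\bar e_l .
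\]
Hence $\norm{z}\le(1+2\sqrt r)\zeta\le3\sqrt r\,\zeta$, and $\norm{z}^2/\nu\le\tau/2$ by the choice of $\nu$. Lemma~\ref{lem:ridge} now gives
\[
\tau<\ell_i\le\frac{4r}{|D|}+\frac\tau2 ,
\]
so $|D|<8r/\tau=16rb/\eta$.

For the second claim, consider any run in which all honest weights equal $1$. Let $P$ now be the projector in the statement of Theorem~\ref{thm:lr}. For $i\in H$, take $y_l=P_{il}$ for $l\in H$. Then $\norm{y}^2=P_{ii}\le r/|H|\le\tau/2$. As before, $z=\bar e_i-\sum_lP_{il}\bar e_l$ has norm at most $(1+\sqrt r)\zeta$, so $\norm{z}^2/\nu\le\tau/2$. Lemma~\ref{lem:ridge} gives $\ell_i\le\tau$. No honest weight is halved after this run, and the claim follows by induction.
\end{proof}

\section{Convergence Rates: Proof of Corollary~\ref{cor:gd}}
\begin{proof}
Let $L'=3L/2$. For every fair $\alpha$, the gradient of $F_\alpha$ is $L'$-Lipschitz. We consider the last run and write $\chi_t=\widehat g_t-\nabla F_\alpha(\theta_t)$.

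(a) The method starts at $\theta_1=\theta_0$ and sets $\theta_{t+1}=\theta_t-\widehat g_t/L'$. It returns $\theta_{t^*}$, where $t^*\in[T]$ minimizes $\norm{\widehat g_t}$, together with $p_t=\frac1{2T}+\frac12\mathbf 1[t=t^*]$. Theorem~\ref{thm:lr} gives $\frac1T\sum_t\norm{\chi_t}^2\le2\xi^2$ and $\norm{\chi_{t^*}}^2\le2\xi^2$. By smoothness,
\[
F_\alpha(\theta_{t+1})-F_\alpha(\theta_t)\le-\frac{\norm{\widehat g_t}^2}{2L'}+\frac{\ip{\chi_t}{\widehat g_t}}{L'}\le-\frac{\norm{\widehat g_t}^2}{4L'}+\frac{\norm{\chi_t}^2}{L'} .
\]
Sum over $t$ and use $F_\alpha\ge0$ and $F_\alpha(\theta_0)\le3\Delta/2$. This gives $\norm{\widehat g_{t^*}}^2\le9L\Delta/T+8\xi^2$. Hence $\norm{\nabla F_\alpha(\theta_{t^*})}\le3\sqrt{L\Delta/T}+3\sqrt2\,\xi$, and $3\sqrt2<5$.

(b) At most $|H|/2$ clients are given up, so $\sum_i\alpha_i\ge n/8$ and $F_\alpha$ is $(m/8)$-strongly convex. Let $\gamma=m/(12L)=m/(8L')$. The method starts anywhere in $\Theta$ and sets $\theta_{t+1}=\Pi_\Theta(\theta_t-\widehat g_t/L')$, where $\Pi_\Theta$ is the Euclidean projection. It returns $\theta_{T+1}$, with $p_t$ proportional to $(1-\gamma)^{T-t}$.

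The map $\theta\mapsto\Pi_\Theta(\theta-\nabla F_\alpha(\theta)/L')$ is $(1-\gamma)$-Lipschitz and fixes $\theta_\alpha$. So $\norm{\theta_{t+1}-\theta_\alpha}\le(1-\gamma)\norm{\theta_t-\theta_\alpha}+\norm{\chi_t}/L'$. Unrolling this, with $\sum_t(1-\gamma)^{T-t}\le1/\gamma$, gives
\[
\norm{\theta_{T+1}-\theta_\alpha}\le(1-\gamma)^TR+\frac1{\gamma L'}\sum_tp_t\norm{\chi_t}\le Re^{-\gamma T}+\frac{8\xi}m .
\]
The last step uses Jensen's inequality and Theorem~\ref{thm:lr}.
\end{proof}

\section{Lower Bound: Proof of Theorem~\ref{thm:lb}}
\begin{proof}
Take $q$ disjoint groups of $b$ clients. Clients in group $j$ have $x_i=e_j$, the $j$-th basis vector, and all other clients have $x_i=0$. Choose $j^*\in[q]$ uniformly and let $B$ be group $j^*$. The Byzantine clients answer as honest clients with these losses would. The output $\widehat\theta$ is therefore independent of $j^*$.

Let $\alpha$ be $(qb/8,1/2)$-fair. Let $Z=\sum_{i\in H}\alpha_i$, and let $Z_j$ be the total weight of group $j\ne j^*$. Then
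\[
n\nabla F_\alpha(\widehat\theta)=Z\widehat\theta-\sum_{j\ne j^*}Z_je_j,\qquad\frac n4\le\frac12\Big(n-b-\frac{qb}8\Big)\le Z\le\frac{3n}2 .
\]
Call a coordinate $j$ \emph{large} if $|\widehat\theta_j|\ge b/(12n)$, and \emph{small} otherwise. Condition on $\widehat\theta$.

Suppose first that at least $q/2$ coordinates are large. Then $j^*$ is large with probability at least $1/2$. In that event, for every fair $\alpha$, coordinate $j^*$ of $\nabla F_\alpha(\widehat\theta)$ has magnitude $Z|\widehat\theta_{j^*}|/n\ge b/(48n)$.

Otherwise, more than $q/2-1\ge q/4$ coordinates $j\ne j^*$ are small. For any fair $\alpha$, fewer than $q/4$ groups have more than $b/2$ members of weight below $1/2$. So some small coordinate $j\ne j^*$ has $Z_j\ge b/4$. That coordinate of $\nabla F_\alpha(\widehat\theta)$ has magnitude at least $\frac1n\big(\frac b4-\frac{3n}2\cdot\frac b{12n}\big)=\frac b{8n}$.

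The bound thus holds with probability at least $1/2$ over $j^*$ and the algorithm's coins. Hence it holds with probability at least $1/2$ for some fixed $j^*$.

Finally, the matrix of honest gradients is $\theta\mathbf 1^\top-[x_i]_{i\in H}$, and the second term has operator norm $\sqrt b$. By Weyl's inequality, the second singular value is at most $\sqrt b$, so $\lambda_2(\theta)\le b/n$. Assumption~\ref{as:lr} holds with $(r,\zeta)=(q,0)$ when the columns of $\Phi(\theta)$ are $\theta$ and the $e_j$ with $j\ne j^*$. It holds with $(r,\zeta)=(1,1)$ when $\Phi(\theta)=\theta$ and $a_i=1$.
\end{proof}

\end{document}
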